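# A Short Proof of Uniform Convergence for Functional Volatility Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the uniform convergence rates of Müller, Sen and Stadtmüller (2011, Theorem 2) for local linear estimates of the mean and covariance of log volatility, based on i.i.d. trading days. Suprema are controlled by the Cauchy-Schwarz inequality and leverage by Bessel's inequality. We also show that the original assumptions, read literally, force zero drift and a volatility that is constant within each day. We therefore derive the rates, with smaller stochastic terms, under weaker assumptions: smooth mean and covariance functions, fourth moments, time-homogeneous dependence of volatility on past price shocks, and a bound on the conditional bias of log squared returns. The moment and bias conditions are verified when volatility is bounded away from zero and, in $L^4$, volatility is Lipschitz and drift is Hölder of order $1/2$.

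Keywords: Diffusion Model; Functional Data; Leverage; Local Linear Smoothing; Uniform Convergence; Volatility Process.

Journal of Economics Literature Classification Codes: C14, C58.

## 1. Introduction

Intra-day prices recorded over many trading days can be treated as a sample of curves, and the daily course of volatility then becomes an object of functional data analysis. Müller, Sen and Stadtmüller (2011), henceforth MSS, model each day by a diffusion with smooth random volatility and smooth the log squared returns across days. Their central asymptotic result is Theorem 2, which gives uniform rates for the estimated mean and covariance of log volatility. Their results on eigenfunctions, trajectories and prediction build on it.

The proof in MSS has two parts. The dependence between volatility and price shocks, or leverage, is controlled through estimates for conditional Gaussian densities (their Lemma 2). The uniform bounds for the smoothers are imported from Lemma C1 of Müller, Stadtmüller and Yao (2006), in the tradition of the Fourier inversion method of Yao, Müller and Wang (2005). We know of no other proof of the theorem. Sharper uniform rates for such smoothers are given by Li and Hsing (2010) and, for a common grid, by Berger, Hermann and Holzmann (2023) and Berger and Holzmann (2024). These papers require errors that are independent of the curves, which leverage precludes. Kokoszka et al. (2023) analyze a related model with estimates based on realized variation.

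Two observations shorten the argument. First, all days share one grid, so each estimate smooths a single array of averages. By the Cauchy-Schwarz inequality, its uniform stochastic error is bounded by the Euclidean norm of the centered array, and only a variance has to be computed. Second, when volatility responds to past shocks in a time-homogeneous way, the effect of one shock on later volatility increments is distributed like the effect of earlier shocks on one increment. Bessel's inequality bounds the latter. The proof of the rates needs no Fourier transform, covering argument, exponential inequality or conditional density.

The approximation assumption (M6) of MSS needs separate attention, as it turns out to hold only for degenerate models. We prove the rates under a weaker condition (Theorem 1), deduce the theorem of MSS under its original assumptions (Theorem 2), and verify the weaker condition for a class of models with drift and leverage (Theorem 3).

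Several tools are borrowed. The properties of local linear weights are standard (Tsybakov, 2009, Chapter 1; Berger and Holzmann, 2024), and we reprove what we need. Martingale projections of stationary sequences are used as in Hannan (1973) and Wu (2005). Theorem 3 uses the coefficient freezing device of Fournier and Printems (2010).

Section 2 describes the model and the estimates, Section 3 states the results, and Section 4 discusses their scope. Assumptions and proofs are collected in the Appendix.

## 2. The Volatility Process and Its Estimation

### 2.1 A diffusion model for repeated trading days

The data come from $n$ i.i.d. copies of the model

$$d\log X(t)=\mu(t)\,dt+\sigma(t)\,dW(t),\qquad 0\le t\le T, \tag{1}$$

with a Wiener process $W$, random drift $\mu$ and random volatility $\sigma>0$. The targets are the mean $\mu_V(t)=EV(t)$ and the covariance $G_V(s,t)=\mathrm{cov}(V(s),V(t))$ of the process $V=\log\sigma^2$.

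Let $t_j=j\Delta$, where $\Delta=\Delta(n)\to0$. Returns are indexed by $1\le j\le J=[T/\Delta]-1$, since the next return would involve a price after time $T$. Put

$$Z_j=\frac{1}{\sqrt\Delta}\log\frac{X(t_{j+1})}{X(t_j)},\qquad N_j=\frac{W(t_{j+1})-W(t_j)}{\sqrt\Delta},\qquad Y_j=\log Z_j^2-q_0,$$

where $q_0=E\log N_1^2$. The value of $Y_j$ on day $i$ is $Y_{ij}$.

### 2.2 Estimation procedures

For a bandwidth $b$, the estimate $\hat\mu_V(t)$ is the intercept $\beta_0$ that, together with $\beta_1$, minimizes

$$\sum_{i}\sum_{j}\kappa_1\Big(\frac{t_j-t}{b}\Big)\{Y_{ij}-\beta_0-\beta_1(t_j-t)\}^2. \tag{2}$$

With $G_{ijk}=(Y_{ij}-\hat\mu_V(t_j))(Y_{ik}-\hat\mu_V(t_k))$ and a bandwidth $h$, the estimate $\hat G_V(s,t)$ is the intercept obtained by minimizing

$$\sum_i\sum_{j\ne k}\kappa_2\Big(\frac{t_j-s}{h},\frac{t_k-t}{h}\Big)\{G_{ijk}-\beta_0-\beta_1(t_j-s)-\beta_2(t_k-t)\}^2. \tag{3}$$

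The kernels are continuous densities with compact support, and $\kappa_1$ is symmetric. This covers the kernels of MSS, whose integrable Fourier transforms imply continuity.

Throughout, $\mathcal T\subset(0,T]$ is a compact interval. If $T\in\mathcal T$, it is understood that $\kappa_2$ is positive somewhere in the open negative quadrant. Otherwise (3) vanishes identically at $(T,T)$ and defines no estimate there.

## 3. Asymptotics

### 3.1 Uniform rates

Appendix A.1 lists our assumptions (A1)-(A5) and the assumptions (M1)-(M8) of MSS. Limits are taken as $n\to\infty$.

**Theorem 1.** Under (A1)-(A5),

$$\sup_{t\in[0,T]}|\hat\mu_V(t)-\mu_V(t)|=O_P\big(\sqrt\Delta+b^2+(nb)^{-1/2}\big), \tag{4}$$

$$\sup_{s,t\in\mathcal T}|\hat G_V(s,t)-G_V(s,t)|=O_P\big(\sqrt\Delta+h^2+(nh^2)^{-1/2}+b^4+(nb)^{-1}\big). \tag{5}$$

The next statement is Theorem 2 of MSS.

**Theorem 2.** Under (M1)-(M8),

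$$\sup_{t\in\mathcal T}|\hat\mu_V(t)-\mu_V(t)|=O_P\big(\sqrt\Delta+(n^{1/2}b)^{-1}\big), \tag{6}$$

$$\sup_{s,t\in\mathcal T}|\hat G_V(s,t)-G_V(s,t)|=O_P\big(\sqrt\Delta+(n^{1/2}h^2)^{-1}\big). \tag{7}$$

The proof shows that (6) and (7) also hold under (A1)-(A4) and (M8).

### 3.2 The approximation of log squared returns

Write

$$Y_j=V(t_j)+(\log N_j^2-q_0)+D_j,\qquad D_j=\log\Big\{\frac{Z_j}{\sigma(t_j)N_j}\Big\}^2 .$$

Assumption (M6) states that $E\max_j|D_j|=O(\sqrt\Delta)$. This does not directly control the products that enter (3), for which Hölder's inequality with fourth moments gives only the order $\Delta^{1/3}$. It is also very restrictive. Some of the $N_j$ fall close to zero, where the logarithm magnifies small perturbations. Lemma 3 shows that, for smooth coefficients, (M6) forces $\mu\equiv0$ and constant paths of $\sigma$.

MSS motivate (M6) by truncating small returns. We take (M6) as displayed there, for the data $Y_j$ that define the estimates. Truncating $|Z_j|$ at a fixed level would leave a nonvanishing bias even for $\mu=0$ and $\sigma=1$.

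Our assumption (A4) concerns only the conditional mean of each single $D_j$. The following result, which is not needed for Theorems 1 and 2, gives sufficient conditions on the coefficients. Here $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

**Theorem 3.** Assume (A2), that $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$, that $\mu(0),\sigma(0)\in L^4$, and that

$$\|\mu(t)-\mu(s)\|_4\le C|t-s|^{1/2},\qquad \|\sigma(t)-\sigma(s)\|_4\le C|t-s|,\qquad s,t\in[0,T].$$

Then (A3) and (A4) hold.

For an example, let $V=\tanh\Psi+H$, with $\Psi$ as in (M5) and $H$ nonrandom and twice continuously differentiable, and let $\mu=c_0+c_1\sigma^2$. Then $V$ is bounded and twice continuously differentiable in $L^4$, so (A1), (A2) and the conditions of Theorem 3 hold. Under (M8), the rates (6) and (7) thus apply to this model, which has drift and leverage and violates (M6).

## 4. Discussion and Concluding Remarks

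The rates depend on the diffusion model only through the first two moments of the $Y_j$ and a bound on their fourth moments. No independence within a day enters the smoothing step. This is why one inequality suffices there, at the price of stochastic terms that are larger than the optimal ones known for independent errors.

We have not revisited Theorems 3-5 of MSS, which involve further assumptions on a growing number of eigenfunctions. Dependence between days and microstructure noise are also outside the scope of our results.

## Appendix

### A.1 Assumptions

Constants $C,c>0$ do not depend on $n$, $\Delta$, the indices or the point of estimation.

(A1) $\mu_V$ and $G_V$ are twice continuously differentiable on $[0,T]$ and $[0,T]^2$.

(A2) $W$ is a two-sided Wiener process and $\mathcal H$ is a $\sigma$-field independent of it. The processes $\mu,\sigma$ are progressively measurable for the filtration $\mathcal F_t$ generated by $\mathcal H$ and the increments of $W$ up to time $t$. Moreover $V=\widetilde W+H$, where $H$ is $\mathcal H$-measurable and, for a fixed measurable functional $F$,
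$$\widetilde W(t)=F\big(W(t)-W(t-u):u\ge0\big).$$

(A3) $\max_j\|Y_j\|_4+\sup_t\|V(t)\|_4\le C$.

(A4) The variables $m_j=E(Y_j\mid\mathcal F_{t_j})-V(t_j)$ satisfy $\max_j\|m_j\|_{4/3}\le C\sqrt\Delta$.

(A5) $b,h\to0$, $\ \Delta/b\to0$, $\ \Delta/h\to0$ and $nb\to\infty$.

In our notation, the assumptions of MSS are as follows.

(M1) The paths of $\mu$ and $\sigma$ are Lipschitz with a nonrandom constant.

(M2) $E\sup_t|\mu(t)|<\infty$.

(M3) $\sup_tE\sigma^2(t)<\infty$.

(M4) The paths of $\sigma$ are twice differentiable, and $E\sup_t|\sigma'(t)|^2<\infty$.

(M5) $V=f(\Psi)+H$, where $\Psi(t)=\int_{t-\delta}^t\kappa(t-v)\,dW(v)$. Here $f$ and $H$ are continuously differentiable, $H$ is independent of $W$, and $E|f(\Psi(t))W(t)^p|<\infty$ for $p=1,2$. The function $\kappa\in C^2(\mathbb R)$ is supported in $[0,\delta]$ and does not vanish identically near $0$.

(M6) $E\max_j|D_j|=O(\sqrt\Delta)$.

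(M7) $\sup_jEY_j^4<\infty$.

(M8) $b,h\to0$, $\ nb^4\to\infty$ and $nh^6\to\infty$, while $nb^6$, $nh^8$, $n^{1/2}b\Delta$ and $n^{1/2}h^2\Delta$ are bounded.

The representation in (M5) is a special case of the one in (A2).

### A.2 Auxiliary results and proofs

The first lemma is deterministic and covers both smoothers. For $d=1$, the design points $p$ are the $t_j$ and $\mathcal X_1=[0,T]$. For $d=2$, they are the pairs $(t_j,t_k)$ with $j\ne k$, and $\mathcal X_2=\mathcal T^2$. For an array $\gamma=(\gamma_p)$, put $|\gamma|_\Delta^2=\Delta^d\sum_p\gamma_p^2$.

**Lemma 1.** Let $g\in C^2([0,T]^d)$, and let $\hat g$ be the local linear fit, with kernel $\kappa_d$ and bandwidth $h$, to the data $y_p=g(p)+\alpha_p+\gamma_p$. If $h$ and $\Delta/h$ are small enough, then $\hat g$ is well defined on $\mathcal X_d$ and

$$\sup_{x\in\mathcal X_d}|\hat g(x)-g(x)|\le C\big(h^2+\max_p|\alpha_p|+h^{-d/2}|\gamma|_\Delta\big).$$

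*Proof:* Put $u_p=(p-x)/h$, $z(u)=(1,u^\top)^\top$ and

$$\Gamma(x)=(\Delta/h)^d\sum_p\kappa_d(u_p)z(u_p)z(u_p)^\top .$$

There is a closed cube $Q$ on which $\kappa_d\ge c$ and for which $x+hQ\subset[0,T]^d$ when $h$ is small. For $d=1$, use one of two fixed mirror-image intervals, according to whether $x\le T/2$. For $d=2$, one fixed square serves, chosen in the negative quadrant if $T\in\mathcal T$.

Hence $\Gamma(x)\succeq c(\Delta/h)^d\sum_{u_p\in Q}z(u_p)z(u_p)^\top$. This is a Riemann sum of mesh $\Delta/h$, with a fraction $O(\Delta/h)$ of the points missing at the ends and on the diagonal. It converges, uniformly in $x$, to the positive definite matrix $c\int_Qzz^\top du$. So $\Gamma(x)^{-1}$ is uniformly bounded, and

$$\hat g(x)=\sum_pw_py_p,\qquad w_p=(\Delta/h)^d\kappa_d(u_p)\,\big[\Gamma(x)^{-1}z(u_p)\big]_1 .$$

These weights reproduce affine functions, vanish unless $|p-x|\le Ch$, and satisfy $|w_p|\le C(\Delta/h)^d$. Therefore $\sum|w_p|\le C$ and $\sum w_p^2\le C(\Delta/h)^d$. Apply Taylor's formula to $g$, the first bound to $\alpha$, and the Cauchy-Schwarz inequality with the second bound to $\gamma$. ∎

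**Lemma 2.** Under (A1)-(A4), for all $j$ and all $k\ne j$,

$$|EY_j-\mu_V(t_j)|\le C\sqrt\Delta,\qquad|\mathrm{cov}(Y_j,Y_k)-G_V(t_j,t_k)|\le C\sqrt\Delta .$$

*Proof:* The first difference equals $Em_j$. For the second, let $j<k$, and consider the mutually orthogonal projections

$$\Pi_r=E(\cdot\mid\mathcal F_{t_{r+1}})-E(\cdot\mid\mathcal F_{t_r}),\qquad r\in\mathbb Z .$$

We have $Y_j=V(t_j)+m_j+\Pi_jY_j$, and $Y_j$ is $\mathcal F_{t_k}$-measurable. Conditioning $Y_k$ on $\mathcal F_{t_k}$ gives

$$\mathrm{cov}(Y_j,Y_k)-G_V(t_j,t_k)=\mathrm{cov}(Y_j,m_k)+\mathrm{cov}(m_j,V(t_k))+E[\Pi_jY_j\cdot\Pi_jV(t_k)].$$

The first two terms are $O(\sqrt\Delta)$ by (A3), (A4) and Hölder's inequality. As $\|\Pi_jY_j\|_2\le C$, it remains to bound $\|\Pi_jV(t_k)\|_2$.

Put $\xi_l=\widetilde W(t_{l+1})-\widetilde W(t_l)$. Since $\widetilde W$ and $H$ are independent, (A1) gives

$$\mathrm{var}(\xi_0)\le\mathrm{var}(V(\Delta)-V(0))=\int_0^\Delta\!\!\int_0^\Delta\partial_s\partial_tG_V\,ds\,dt\le C\Delta^2 .$$

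The projection $\Pi_j$ annihilates $H(t_k)$ and $\widetilde W(t_j)$. Also $\|\Pi_j\xi_l\|_2=\|\Pi_{j-l}\xi_0\|_2$, because the increments of $W$ are stationary and independent of $\mathcal H$. By the Cauchy-Schwarz and Bessel inequalities,

$$\|\Pi_jV(t_k)\|_2\le\sum_{l=j}^{k-1}\|\Pi_{j-l}\xi_0\|_2\le\{(k-j)\,\mathrm{var}(\xi_0)\}^{1/2}\le C\sqrt{T\Delta}.\qquad∎$$

The last lemma connects the two sets of assumptions.

**Lemma 3.** Suppose that $\mu$ has continuous paths, that $\sigma>0$ has continuously differentiable paths, and that (M6) holds. Then almost surely $\mu\equiv0$ and $\sigma'\equiv0$ on $[0,T]$.

*Proof:* Integration by parts gives

$$Z_j-\sigma(t_j)N_j=\frac1{\sqrt\Delta}\int_{t_j}^{t_{j+1}}\big[\mu(v)+\sigma'(v)\{W(t_{j+1})-W(v)\}\big]\,dv. \tag{8}$$

Fix a nondegenerate closed interval $I\subset(0,T)$. Among the indices with $t_j\in I$, let $\ell$ minimize $|N_j-\Delta^{3/4}|$. There are at least $c/\Delta$ independent candidates, so $N_\ell=\Delta^{3/4}+O_P(\Delta)$.

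The Brownian bridges $B_j(u)=\Delta^{-1/2}\{W(t_j+u\Delta)-W(t_j)\}-uN_j$, $0\le u\le1$, are independent of the sequence $(N_j)$. Thus $B_\ell$ is a standard bridge, and $\zeta=\int_0^1B_\ell(u)\,du$ has the law $N(0,1/12)$. By uniform continuity of $\sigma'$, (8) becomes

$$Z_\ell-\sigma(t_\ell)N_\ell=\sqrt\Delta\int_0^1\mu(t_\ell+u\Delta)\,du-\Delta\{\sigma'(t_\ell)\zeta+o_P(1)\}. \tag{9}$$

By (M6), $|Z_\ell|=\sigma(t_\ell)|N_\ell|\{1+O_P(\sqrt\Delta)\}$, so the left side of (9) is $O_P(\Delta^{3/4})$. It follows that $\mu(t_\ell)=o_P(1)$. Since $\min_I|\mu|\le|\mu(t_\ell)|$, we have $\min_I|\mu|=0$ almost surely. Letting $I$ range over intervals with rational endpoints gives $\mu\equiv0$.

Now (9) reads

$$\frac{Z_\ell}{\sigma(t_\ell)N_\ell}=1-\Delta^{1/4}\Big\{\frac{\sigma'(t_\ell)\zeta}{\sigma(t_\ell)}+o_P(1)\Big\}.$$

By (M6), the absolute value of this ratio is $1+O_P(\sqrt\Delta)$, so $\sigma'(t_\ell)\zeta=o_P(1)$. As $1/\zeta=O_P(1)$, we get $\sigma'(t_\ell)=o_P(1)$, and $\sigma'\equiv0$ follows as before. ∎

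**Proof of Theorem 1.** Put $e_{ij}=Y_{ij}-EY_j$, $\ \bar e_j=n^{-1}\sum_ie_{ij}$ and

$$s_{jk}=n^{-1}\sum_ie_{ij}e_{ik}-\mathrm{cov}(Y_j,Y_k).$$

By (A3) and independence of the days, $E\bar e_j^2\le C/n$ and $Es_{jk}^2\le C/n$. Summing over the grid shows that $|\bar e|_\Delta$ and $|s|_\Delta$ are $O_P(n^{-1/2})$.

Criterion (2) yields the local linear fit to the averages $n^{-1}\sum_iY_{ij}=EY_j+\bar e_j$. Lemma 1 with bandwidth $b$, $\alpha_j=EY_j-\mu_V(t_j)$ and $\gamma_j=\bar e_j$, together with Lemma 2, proves (4).

Consequently $\eta_j=\hat\mu_V(t_j)-EY_j$ satisfies $\max_j|\eta_j|=O_P(\rho)$, where $\rho\to0$ is the rate in (4). Criterion (3) yields the fit to

$$\frac1n\sum_iG_{ijk}=G_V(t_j,t_k)+\underbrace{\mathrm{cov}(Y_j,Y_k)-G_V(t_j,t_k)+\eta_j\eta_k}_{\alpha_{jk}}+\underbrace{s_{jk}-\bar e_j\eta_k-\eta_j\bar e_k}_{\gamma_{jk}} .$$

Here $\max_{j\ne k}|\alpha_{jk}|=O_P(\sqrt\Delta+\rho^2)$ by Lemma 2, and

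$$|\gamma|_\Delta\le|s|_\Delta+2\sqrt T\,|\bar e|_\Delta\max_j|\eta_j|=O_P(n^{-1/2}).$$

Lemma 1 with $d=2$ proves (5). ∎

**Proof of Theorem 2.** By (M1), (M4) and (M6), Lemma 3 applies. Hence $V\equiv V(0)$ and $Y_j=V(0)+\log N_j^2-q_0$. By (M5), $V(0)$ is independent of the increments of $W$ after time $0$.

Extend these increments to negative times independently of $V(0)$. Then (A2) holds with $F=0$ and $\mathcal H$ generated by $V(0)$. Further, (A1) holds because $\mu_V$ and $G_V$ are constant, (A3) follows from (M7), and (A4) holds with $m_j=0$.

The rest of the proof uses only (M8). It gives $nb\to\infty$ and

$$\frac\Delta b=\frac{n^{1/2}b\Delta}{n^{1/2}b^2}\to0,\qquad\frac\Delta h=\frac{n^{1/2}h^2\Delta}{n^{1/2}h^3}\to0,$$

so (A5) holds and Theorem 1 applies. Boundedness of $nb^6$ and $nh^8$ gives

$$b^2+(nb)^{-1/2}=O\big((n^{1/2}b)^{-1}\big),\qquad h^2+(nh^2)^{-1/2}=O\big((n^{1/2}h^2)^{-1}\big).$$

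Finally, $b^4+(nb)^{-1}=O(n^{-2/3})$. Thus (4) and (5) imply (6) and (7). ∎

**Proof of Theorem 3.** Fix $j$ and $0<\tau\le1$, and freeze $\mu$ and $\sigma$ from time $s=t_{j+1}-\tau\Delta$ onward. This gives

$$Z_j=A_\tau+\sigma(s)\sqrt\tau\,N+R_\tau,$$

where $A_\tau$ is $\mathcal F_s$-measurable, $N$ is standard normal and independent of $\mathcal F_s$, and

$$R_\tau=\Delta^{-1/2}\int_s^{t_{j+1}}\{\mu(v)-\mu(s)\}\,dv+\Delta^{-1/2}\int_s^{t_{j+1}}\{\sigma(v)-\sigma(s)\}\,dW(v).$$

We use the Burkholder-Davis-Gundy and Minkowski inequalities in the form $\|\int\theta\,dW\|_4\le C(\int\|\theta\|_4^2\,dv)^{1/2}$. They give $\|R_\tau\|_4\le C\Delta\tau^{3/2}$ and $\|Z_j\|_4\le C$. Since $\sigma\ge\sigma_0$, the variable $Z_j-R_\tau$ has a density bounded by $C\tau^{-1/2}$. Choosing $\tau=x$, we obtain for $0<x\le1$

$$P(|Z_j|\le x)\le P(|Z_j-R_x|\le2x)+P(|R_x|>x)\le C\sqrt x .$$

Every moment of $Y_j$ is therefore bounded uniformly in $j$ and $\Delta$. Together with $\log\sigma_0^2\le V\le2\sigma$, this proves (A3).

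Now take $\tau=1$, and write $R=R_1$ and $Z^\circ=Z_j-R=\sqrt\Delta\,\mu(t_j)+\sigma(t_j)N_j$. The density and the fourth moment of $Z^\circ$ are uniformly bounded, so $L=\log(Z_j/Z^\circ)^2$ satisfies $\|L\|_8\le C$.

Let $x=\Delta^{4/5}$ and $\mathcal B=\{|Z^\circ|\le2x\}\cup\{|R|>x\}$. Then $P(\mathcal B)\le Cx+C(\Delta/x)^4\le C\Delta^{4/5}$, and $|L|\le4|R/Z^\circ|$ outside $\mathcal B$. By Hölder's inequality,

$$\|L\|_{4/3}\le\|L\|_8\,P(\mathcal B)^{5/8}+4\|R\|_4\,\big\|1_{\{|Z^\circ|>2x\}}/Z^\circ\big\|_2\le C\Delta^{1/2}+C\Delta x^{-1/2}\le C\sqrt\Delta .$$

Finally, with $\varphi$ the standard normal density,

$$m_j=E(L\mid\mathcal F_{t_j})+\psi\Big(\frac{\sqrt\Delta\,\mu(t_j)}{\sigma(t_j)}\Big),\qquad\psi(a)=\int\log(y^2)\,\varphi(y-a)\,dy-q_0 .$$

The function $\psi$ is smooth, vanishes at $0$ and grows at most linearly, so $|\psi(a)|\le C|a|$. This proves (A4). ∎
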